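\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\GG}{\mathcal G}
\newcommand{\bB}{\mathbf B}
\newcommand{\bk}{\mathbf k}
\newcommand{\bp}{\mathbf p}
\newcommand{\be}{\mathbf e}
\newcommand{\oF}{\overline F}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[The Least Torsional Gap]{The Least Torsional Gap of a Rectangular Plate Stiffened on a Small Area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimization; worst-case optimization; plates; gap function; logarithmic potentials.}
\subjclass[2020]{49Q10; 74K20; 35J40; 31A15.}

\begin{document}

\begin{abstract}
We study the minimaxmax problem of Berchio, Buoso, Gazzola and Zucco for a partially hinged plate, stiffened on a set of area $\kappa$ and loaded by forces of unit norm in the dual of the energy space. The width, the Poisson ratio and the stiffness contrast are arbitrary but fixed, and $\kappa\to0$. We prove a lower bound for the worst torsional gap which holds for all measurable reinforcements and is sharp up to $o(\kappa)$. The largest possible gain is asymptotic to an explicit multiple of $\kappa\log^2\kappa$. Reinforcements that are optimal up to $o(\kappa)$ coincide, up to an area $o(\kappa)$, with two explicit thin lenses on the free edges. Crosses gain only $O(\kappa)$, and a bounded number of rectangular tiles misses the optimum by at least a multiple of $\kappa|\log\kappa|$. We also prove the conjectured uniqueness, up to sign, of the worst force for the unreinforced plate, and we construct nearly optimal symmetric reinforcements with arbitrarily many independent worst forces.
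\end{abstract}

\maketitle

\section{Introduction}

A bridge deck is particularly vulnerable to loads which twist it, and a designer who has some stiff material at hand would like to know how much of the twist can be removed with it. A convenient model for the deck is the rectangular plate of Ferrero and Gazzola \cite{FG}, whose short edges are hinged and whose long edges are free. Its torsion is quantified by the \emph{gap function} of \cite{BBG}, that is, the height of one free edge above the other.

Berchio, Buoso, Gazzola and Zucco \cite{BBGZ} turned the designer's question into a \emph{minimaxmax problem}: maximize the gap along the span, then over normalized forces, and minimize the result over reinforcements of prescribed area $\kappa$. They proved that optima exist within several compact classes, such as crosses and unions of a fixed number of tiles. They also conjectured what the worst force is for the unreinforced plate, and asked whether a symmetric reinforcement has only one odd worst force up to sign. Antunes and Gazzola \cite{AG} then examined particular situations, both theoretically and numerically. Falocchi \cite{Fa} considered plates of variable density, and Berchio, Feo and Grimaldi \cite{BFG} obtained existence results and qualitative information in the presence of obstacles. We are not aware of a sharp lower bound over all reinforcements in this literature.

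We give such a bound for small $\kappa$, when the reinforcement stiffens the plate and the forces are normalized in the dual of the energy space. The worst gap can be lowered by a multiple of $\kappa\log^2\kappa$ and no more. We expand the optimal value up to $o(\kappa)$, which is precise enough to determine the shape. The material must form two lenses attached to the midpoints of the free edges, with length of order $(\kappa|\log\kappa|)^{1/2}$ and thickness of order $(\kappa/|\log\kappa|)^{1/2}$. Their rescaled profile is an explicit average of semicircles. No geometric constraint is imposed, and yet the homogenized designs which \cite{BBGZ} takes care to exclude can involve only a vanishing fraction of the material.

Small inclusions are usually treated through topological derivatives, see \cite{AN} for plates, or through low volume expansions such as those of Capdeboscq and Vogelius \cite{CV}. These tools need a background field which is regular near the inclusion. Here the material is drawn to a logarithmic singularity of the curvature, and the singularity moves in response to the design. If the material is spread over a length $\e$, three effects compete. Moving the singularity by $\e$ changes the unperturbed gap by about $\e^2$. It changes the benefit of the reinforcement by about $\kappa|\log\e|$. Finally, the interaction of the reinforcement with itself costs about $\kappa^2\e^{-2}\log^2\e$. All three are comparable when $\e^2\approx\kappa|\log\e|$. We are led to a minimax problem for logarithmic potentials, reminiscent of Fenton's problem on sums of translates \cite{Fe} but with an additional energy term. We solve it by means of two arcsine distributions, whose potentials are classical \cite{ST}.

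Section~\ref{s2} contains the setting and the result on the unreinforced plate. In Section~\ref{s3} we state the sharp bound and describe the optimal shapes. Section~\ref{s4} deals with crosses, tiles and the number of worst forces. The proofs occupy Sections~\ref{s5} to~\ref{s8}, and Section~\ref{s9} lists what remains open.

\section{Variational Setting and Worst Forces}\label{s2}

We fix $\ell>0$, a Poisson ratio $\sigma\in\,]0,1[$ and a contrast $d>0$. Constants, including those implicit in $O(\cdot)$ and $o(\cdot)$, may depend on these three numbers. Let $\Omega=\,]0,\pi[\,\times\,]-\ell,\ell[$ and let $H^2_*$ be the space of functions of $H^2(\Omega)$ which vanish for $x\in\{0,\pi\}$. For a measurable set $D\subset\Omega$ put
\[
(u,v)_D:=\int_D\big[\Delta u\Delta v+(1-\sigma)(2u_{xy}v_{xy}-u_{xx}v_{yy}-u_{yy}v_{xx})\big]\,dxdy .
\]
The form $(u,v):=(u,v)_\Omega$ is a scalar product on $H^2_*$, whose norm $\|\cdot\|$ is equivalent to the usual one \cite[Lemma 4.1]{FG}. The dual space $H^{-2}_*$ carries the dual norm. Under a force $f\in H^{-2}_*$, the displacement $u_{f,D}\in H^2_*$ of the plate stiffened on $D$ solves
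\[
(u_{f,D},v)+d\,(u_{f,D},v)_D=\langle f,v\rangle\qquad\forall v\in H^2_* .
\]
This corresponds to the energy $\mathbb E_1$ of \cite{BBGZ}. With $\GG_{f,D}(x):=u_{f,D}(x,\ell)-u_{f,D}(x,-\ell)$, we study
\[
\GG^\infty_D:=\max_{\|f\|_{H^{-2}_*}=1}\ \max_{x\in[0,\pi]}|\GG_{f,D}(x)|,\qquad
\GG^\infty(\kappa):=\inf_{|D|=\kappa}\GG^\infty_D ,
\]
where the infimum runs over all measurable sets. A force attaining $\GG_D^\infty$ is called a \emph{worst force} for $D$.

Define the self-adjoint operator $K=K_D$ on $H^2_*$ by $(Ku,v)=d\,(u,v)_D$, so that $0\le K\le dI$. Let $w_z\in H^2_*$ be the Riesz representative of $\tau_z:=\delta_{(z,\ell)}-\delta_{(z,-\ell)}$, which depends continuously on $z\in[0,\pi]$, and set
\[
u_z:=(I+K)^{-1}w_z,\qquad F_D(z):=\|u_z\|^2 .
\]
Since $\GG_{f,D}(z)=((I+K)u_z,u_{f,D})=\langle f,u_z\rangle$, we have
\begin{equation}\label{dual}
(\GG^\infty_D)^2=\max_{[0,\pi]}F_D,\qquad \frac{\GG^\infty_\emptyset}{1+d}\le\GG^\infty_D\le\GG^\infty_\emptyset .
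\end{equation}
Moreover, the worst forces are exactly the functionals $\pm(u_z,\cdot)/\|u_z\|$ where $z$ maximizes $F_D$. Distinct maximum points give linearly independent forces, because the $\tau_z$ with $0<z<\pi$ are linearly independent.

If $D$ is symmetric about $y=0$, then $u_z$ is odd in $y$, and hence so is every worst force. This corrects the second assertion of \cite[Theorem 4.1]{BBGZ}. That assertion takes the dual norm to be the maximum of the norms of the even and odd parts, whereas their squares add.

Our first statement confirms \cite[Conjecture 12.1]{BBGZ}.

\begin{theorem}\label{free}
The function $F_\emptyset$ is symmetric about $\pi/2$ and strictly increasing on $[0,\pi/2]$. Hence the only worst forces for $D=\emptyset$ are $\pm\tau_{\pi/2}/\|\tau_{\pi/2}\|_{H^{-2}_*}$.
\end{theorem}

\section{The Sharp Lower Bound and the Optimal Reinforcements}\label{s3}

We need the constants
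\[
c:=\frac{2}{\pi(1-\sigma)(3+\sigma)},\qquad q:=(1-\sigma^2)c^2
\]
and the sequence
\[
\lambda_m:=\frac1m\Big(\coth(m\ell)+\frac{1-\sigma}{3+\sigma}\,\frac{m\ell}{\sinh^2(m\ell)}\Big)^{-1}\qquad(m\ge1).
\]
The difference $\lambda_m-1/m$ decays exponentially, and we show in Section~\ref{s5} that $\lambda_m$ is strictly decreasing. We may therefore define $\alpha,\rho>0$ and $0<a<2<b$ by
\begin{gather*}
\alpha:=\sum_{m\ge1}(-1)^{m-1}\lambda_m,\qquad
\log\rho:=\log2+2\sum_{m\text{ odd}}\Big(\lambda_m-\frac1m\Big),\\
a^2:=\frac{12\alpha}{e^{3\alpha}-1},\qquad b^2:=\frac{12\alpha}{1-e^{-3\alpha}} .
\end{gather*}
Each $\kappa>0$ determines a unique pair $\e,L>0$ such that
\begin{equation}\label{scale}
4c\alpha\,\e^2=dq\,\kappa L,\qquad L=\log(\rho/\e).
\end{equation}
As $\kappa\to0$ one has $L=\frac12|\log\kappa|-\frac12\log|\log\kappa|+O(1)$.

\begin{theorem}\label{value}
As $\kappa\to0$,
\[
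\GG^\infty(\kappa)^2=(\GG^\infty_\emptyset)^2-2dq\,\kappa\Big[L^2+\Big(1+2\log\frac2b\Big)L-\Lambda+o(1)\Big],
\]
where $\Lambda=\Lambda(\ell,\sigma,d)$ is the number given in \eqref{Lambda}. In particular,
\[
\lim_{\kappa\to0}\frac{\GG^\infty_\emptyset-\GG^\infty(\kappa)}{\kappa\log^2\kappa}
=\frac{(1+\sigma)\,d}{\pi^2(1-\sigma)(3+\sigma)^2\,\GG^\infty_\emptyset}.
\]
\end{theorem}

Next, we introduce the profile
\begin{equation}\label{profile}
h(X):=\frac1{3\pi\alpha}\int_a^b\sqrt{(r^2-X^2)_+}\ \frac{dr}{r}.
\end{equation}
It is positive exactly on $]-b,b[$, and its integral is $1$ since $b^2-a^2=12\alpha$. For small $\kappa$, the pair of lenses
\[
D^*_\kappa:=\Big\{(x,y)\in\Omega:\ \ell-|y|<\frac{\kappa}{2\e}\,h\Big(\frac{x-\pi/2}{\e}\Big)\Big\}
\]
has area $\kappa$.

\begin{theorem}\label{shape}
As $\kappa\to0$, we have $\GG^\infty_{D^*_\kappa}=\GG^\infty(\kappa)+O(\kappa)$. If measurable sets $D_\kappa$ of area $\kappa$ satisfy $\GG^\infty_{D_\kappa}=\GG^\infty(\kappa)+o(\kappa)$, then
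\[
|D_\kappa\,\triangle\,D^*_\kappa|=o(\kappa).
\]
\end{theorem}

No symmetry of $D_\kappa$ is assumed. The profile $h$ does not depend on $d$. Since $\alpha<\lambda_1<\ell$, it tends to the semicircle density $\frac1{2\pi}\sqrt{(4-X^2)_+}$ as $\ell\to0$, so that on a narrow plate the lenses are close to half-ellipses.

\section{Crosses, Tiles and the Number of Worst Forces}\label{s4}

We now compare the optimum with two classes from \cite[Definition 3.1]{BBGZ}. By a \emph{cross} we mean any finite union of horizontal and vertical strips running from one side of $\Omega$ to the opposite one.

\begin{theorem}\label{classes}
{\rm(i)} There exists $C>0$ such that $\GG^\infty_D\ge\GG^\infty_\emptyset-C|D|$ for every cross $D$.

{\rm(ii)} For every $n\ge1$ there exist $c_n,\kappa_n>0$ with the following property. If $D\subset\Omega$ is a union of $n$ rectangles, of any sizes and orientations, and $|D|=\kappa<\kappa_n$, then $\GG^\infty_D\ge\GG^\infty(\kappa)+c_n\kappa|\log\kappa|$.
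\end{theorem}

If the number of tiles is free, the optimum can be approached. The same construction gives a negative answer to the uniqueness question of \cite[Section 4]{BBGZ}, even under an additional symmetry.

\begin{theorem}\label{many}
Let $n\ge1$ and $\delta>0$. For all sufficiently small $\kappa$ there exists a finite union $D$ of open rectangles, symmetric about both $y=0$ and $x=\pi/2$, such that
\[
|D|=\kappa,\qquad\GG^\infty_D\le\GG^\infty(\kappa)+\delta\kappa,
\]
and $D$ has at least $n$ linearly independent worst forces, all odd in $y$.
\end{theorem}

\section{Proof of Theorem \ref{free} and Estimates for the Unreinforced Plate}\label{s5}

Put $\beta:=(1-\sigma)/2$. Separation of variables gives, in agreement with \cite[Proposition 5.1]{BBGZ},
\begin{equation}\label{series}
\begin{gathered}
w_z(x,y)=2c\sum_{m\ge1}\frac{\lambda_m}{m^2}\,Y_m(y)\sin(mz)\sin(mx),\\
Y_m(y):=\frac{(1+\beta m\ell\coth(m\ell))\sinh(my)-\beta my\cosh(my)}{\sinh(m\ell)} .
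\end{gathered}
\end{equation}
Indeed, $Y_m(y)\sin(mx)$ is biharmonic and odd in $y$, and
\[
Y_m(\ell)=1,\qquad Y_m''(\ell)=\sigma m^2,\qquad (2-\sigma)m^2Y_m'(\ell)-Y_m'''(\ell)=\frac{m^2}{\pi c\lambda_m}.
\]
These identities give, mode by mode, the natural boundary conditions $w_{yy}+\sigma w_{xx}=0$ and $w_{yyy}+(2-\sigma)w_{xxy}=-\delta_z$ on $y=\ell$.

The next proof rests on the monotonicity of Fourier coefficients, an idea used by Berchio and Falocchi \cite{BF} for the positivity of the Green function.

\begin{proof}[Proof of Theorem \ref{free}]
Let $P(s):=s\coth s$. Then $\lambda_m=(3+\sigma)\ell/\Gamma(m\ell)$ with $\Gamma(s):=4P(s)-(1-\sigma)sP'(s)$. The partial fraction expansion of $\coth$ shows that
\[
\frac{P'(s)}s=\sum_{n\ge1}\frac{4n^2\pi^2}{(s^2+n^2\pi^2)^2}
\]
is positive and decreasing for $s>0$. Thus $sP''\le P'$ and $\Gamma'\ge2(1+\sigma)P'>0$, so that $\lambda_m$ decreases strictly to $0$. By \eqref{series},
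\[
F_\emptyset(z)=2w_z(z,\ell)=4c\sum_{m\ge1}\frac{\lambda_m}{m^2}\sin^2(mz),
\]
which is symmetric about $\pi/2$. Summation by parts yields
\[
F_\emptyset'(z)=4c\sum_{n\ge1}(\lambda_n-\lambda_{n+1})\sum_{m=1}^n\frac{\sin(2mz)}m .
\]
For $0<z<\pi/2$ all the inner sums are positive, by the Fej\'er--Jackson inequality \cite{Ja}.
\end{proof}

The function $F_\emptyset''=8c\sum\lambda_m\cos(2mz)$ differs from $-8c\log(2\sin z)$ by a smooth function, and $F_\emptyset''(\pi/2)=-8c\alpha<0$. From now on $\kappa$ is small and we use the variables
\[
X:=\frac{x-\pi/2}\e,\qquad Z:=\frac{z-\pi/2}\e,\qquad T:=\frac{\ell-|y|}\e,\qquad R:=\sqrt{X^2+T^2}.
\]
Note that $\e R\le C$ in $\Omega$ and that $\e^3=o(\kappa)$. By \eqref{scale} and Theorem~\ref{free}, for some $c_0>0$,
\begin{equation}\label{F0}
\begin{aligned}
F_\emptyset(z)&=(\GG^\infty_\emptyset)^2-dq\kappa LZ^2+o(\kappa)&&\text{for bounded }Z,\\
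F_\emptyset(z)&\le(\GG^\infty_\emptyset)^2-c_0\e^2Z^2&&\text{for all }z\in[0,\pi].
\end{aligned}
\end{equation}

We write $(u,v)_D=q\int_D\bB u\cdot\bB v$, where
\[
\bB v=(B_1v,B_2v,B_3v):=\frac1c\Big(-\sgn(y)\,v_{xx},\ \sgn(y)\frac{v_{yy}+\sigma v_{xx}}{\sqrt{1-\sigma^2}},\ \sqrt{\tfrac2{1+\sigma}}\,v_{xy}\Big).
\]
Let $\be_1,\be_2,\be_3$ be the standard basis of $\R^3$. For $t\ge0$ and $(s,t)\ne(0,0)$, define $\bk=(k_1,k_2,k_3)$ by
\begin{gather*}
k_1(s,t):=-\frac12\log(s^2+t^2)+\frac{\beta t^2}{s^2+t^2},\qquad
k_2(s,t):=\frac{(1-\sigma)\beta}{\sqrt{1-\sigma^2}}\,\frac{t^2}{s^2+t^2},\\
k_3(s,t):=-\sqrt{\tfrac2{1+\sigma}}\Big[(1-\beta)\arctan\frac st+\frac{\beta st}{s^2+t^2}\Big].
\end{gather*}

\begin{lemma}\label{kernel}
Uniformly for $z\in[\pi/4,3\pi/4]$ and $(x,y)\in\overline\Omega$ with $y\neq0$ and $(x,|y|)\ne(z,\ell)$,
\[
\bB w_z(x,y)=L\be_1+\bk(X-Z,T)+O\big(\e(R+|Z|)\big).
\]
\end{lemma}

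\begin{proof}
Since $\bB w_z$ is even in $y$, we take $y>0$ and put $t=\ell-y$. In \eqref{series}, replace $\lambda_mY_m(y)$ by $m^{-1}(1+\beta mt)e^{-mt}$. The difference and each of its derivatives decay exponentially in $m$, uniformly on $[0,\ell]$, so the error is smooth in $(x,y,z)$. Applying $\bB$ to the new series gives $\mathbf S(x-z,t)-\mathbf S(x+z,t)$, where
\[
\mathbf S(s,t):=\sum_{m\ge1}\frac{e^{-mt}}m
\begin{pmatrix}(1+\beta mt)\cos(ms)\\[2pt]
\frac{(1-\sigma)\beta}{\sqrt{1-\sigma^2}}\,mt\cos(ms)\\[2pt]
-\sqrt{\frac2{1+\sigma}}\,(1-\beta+\beta mt)\sin(ms)\end{pmatrix}.
\]
With $\zeta=t-is$ we have $\sum e^{-m\zeta}/m=-\log(1-e^{-\zeta})$ and $\sum e^{-m\zeta}=1/(e^\zeta-1)$. Replacing these sums by $-\log\zeta$ and $1/\zeta$ turns $\mathbf S$ into $\bk$. Hence $\mathbf S-\bk$ is smooth for $|s|<2\pi$ and vanishes at the origin. Also $\mathbf S(x+z,t)$ is smooth, since $\pi/4\le x+z\le7\pi/4$.

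Therefore $\bB w_z-\bk(x-z,t)$ is Lipschitz in $(x,z,t)$. At $(\pi/2,\pi/2,0)$ its first component is
\[
-\sum_m\frac{(-1)^m}m+2\sum_{m\text{ odd}}\Big(\lambda_m-\frac1m\Big)=\log\rho .
\]
The second component vanishes there because $Y_m''(\ell)=\sigma m^2Y_m(\ell)$, and the third because $\sin(m\pi)=0$. We conclude by using $\bk(\e s,\e t)=\bk(s,t)-(\log\e)\be_1$.
\end{proof}

For a compactly supported $f\in L^{3/2}(\R)$, set
\begin{gather*}
w[f]:=\int f(Z)\,w_z\,dZ,\qquad (\bk*f)(X,T):=\int\bk(X-Z,T)f(Z)\,dZ,\\
U^f(X):=\int\log|X-Z|\,f(Z)\,dZ=-(k_1*f)(X,0).
\end{gather*}
The map $(X,T)\mapsto\bk(X-\cdot,T)$ is continuous from $\{T\ge0\}$ into $L^p_{\rm loc}(\R)$ for all $p<\infty$. Thus $\bk*f$ is continuous on $\{T\ge0\}$. It equals $-(\int f)(\log R)\be_1+O(1)$ for large $R$. Lemma~\ref{kernel} gives
\begin{equation}\label{super}
\bB w[f]=L\Big(\int f\Big)\be_1+\bk*f+O\big(\e(1+R)\big).
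\end{equation}
If $\zeta,\omega\in W^{2,3/2}(\R)$ have compact support, two integrations by parts along the edge and \eqref{super} show that
\begin{equation}\label{product}
(w[\zeta''],w[\omega''])=2\e^2\int\zeta(X)\,\partial_{xx}w[\omega''](x,\ell)\,dX
=2c\e^2\int\zeta''\,U^\omega+O(\e^3).
\end{equation}

\section{Proof of the Lower Bound}\label{s6}

Let $\mu_r(X):=\pi^{-1}(r^2-X^2)^{-1/2}\chi_{\{|X|<r\}}$ be the arcsine density. Its potential is given by the classical formula \cite{ST}
\begin{equation}\label{arcsine}
\int\log|X+iT-Z|\,\mu_r(Z)\,dZ=\log\frac r2+G_r(X,T),
\end{equation}
where $G_r\ge0$ is the elliptic coordinate defined by $X=r\cosh G_r\cos\varphi$ and $T=r\sinh G_r\sin\varphi$.

We put $G:=G_b$. This function vanishes only on $[-b,b]\times\{0\}$, and $G=\log R+O(1)$ at infinity. A direct computation gives
\[
0\le T\,\partial_TG=\frac{\sinh G\cosh G\sin^2\varphi}{\sinh^2G+\sin^2\varphi}\le\tanh G\le G .
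\]
It follows that
\begin{equation}\label{Psi}
k_1*\mu_b=\log\frac2b-\Psi,\qquad \Psi:=G-\beta T\,\partial_TG,\qquad(1-\beta)G\le\Psi\le G .
\end{equation}
The same formulas show that $\sinh G\ge T/b$ and that, for $|X|<b$,
\begin{equation}\label{slope}
G\le\pi\mu_b(X)\,T,\qquad\frac GT\to\pi\mu_b(X),\qquad\frac\Psi T\to(1-\beta)\pi\mu_b(X)\qquad(T\to0).
\end{equation}
Both limits are locally uniform in $]-b,b[$.

\begin{lemma}\label{hlemma}
We have $h\in W^{2,3/2}(\R)$ and $3\alpha h''=\mu_b-\mu_a$. The function $W(Z):=4U^h(Z)-4U^h(0)-Z^2$ vanishes on $[-a,a]$ and is negative elsewhere. Moreover, $3\alpha\int h''U^h=1-a^2/4$.
\end{lemma}

\begin{proof}
For $0\le X\le b$, differentiation of \eqref{profile} gives
\[
3\pi\alpha\,h'(X)=\arcsin(X/b)-\arcsin\big(\min\{1,X/a\}\big).
\]
Since $h$ is even, the first claim follows. From $\log(b/a)=3\alpha/2$ and \eqref{arcsine} we get $W''=\frac4{3\alpha}(G_b-G_a)(\cdot,0)$. This is zero on $[-a,a]$ and negative elsewhere, and $W(0)=W'(0)=0$. The second claim follows.

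Finally, $\log|X|$ is the second derivative of $\frac12X^2\log|X|-\frac34X^2$, whose integral against $\mu_r$ is $\frac{r^2}4(\log\frac r2-1)$. Hence $U^h(0)=\log\frac b2-1+\frac{a^2}8$. We also have $\int U^h\mu_b=\int hU^{\mu_b}=\log\frac b2$ and $\int U^h\mu_a=U^h(0)+\frac{a^2}8$. Subtracting gives the last claim.
\end{proof}

We shall bound from below the average
\[
\oF_D:=\int F_D(z)\,\mu_a(Z)\,dZ\le(\GG^\infty_D)^2 .
\]
To do so we compare $u_z$ with $w_z-\phi$, where $\phi:=-2\alpha\,w[h'']$ does not depend on $D$. By \eqref{super}, \eqref{product} and Lemma~\ref{hlemma},
\begin{equation}\label{phi}
\bB\phi=-\bp+O\big(\e(1+R)\big),\qquad3\|\phi\|^2=dq\kappa L\Big(2-\frac{a^2}2\Big)+o(\kappa),
\end{equation}
where $\bp:=\frac23\,\bk*(\mu_b-\mu_a)$ is bounded and continuous, and $p_2(X,0)=0$. In particular $|\bB\phi|\le C$ in $\Omega$ and $\|\phi\|\le C\e$.

The error $r_z:=u_z-w_z+\phi$ solves
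\begin{equation}\label{res}
(I+K)r_z=\phi-Kw_z+K\phi .
\end{equation}
Expand $\|w_z-\phi+r_z\|^2$ and use \eqref{res} tested with $2(r_z-w_z+2\phi)$. This gives the exact identity
\begin{equation}\label{master}
\begin{gathered}
F_D(z)=F_\emptyset(z)-3\|\phi\|^2-2dq\int_D\bB(w_z-\phi)\cdot\bB(w_z-2\phi)+E_z,\\
E_z:=3\|r_z\|^2+2(Kr_z,r_z)+2(K\phi,r_z).
\end{gathered}
\end{equation}
For $|D|=\kappa$, completing the square in two ways yields
\begin{equation}\label{E}
E_z\ge3\|r_z\|^2-\tfrac12(K\phi,\phi)\ge3\|r_z\|^2-C\kappa,\qquad E_z\ge-\tfrac13\|K\phi\|^2 .
\end{equation}
For bounded $R$ and $Z$, and with $\bk=\bk(X-Z,T)$, the integrand in \eqref{master} equals
\begin{equation}\label{integrand}
L^2+L(2k_1+3p_1)+\Xi_Z+O\big(\e(L+|\bk|)\big),\qquad\Xi_Z:=(\bk+\bp)\cdot(\bk+2\bp).
\end{equation}
The function $\Xi:=\int\Xi_Z\,\mu_a(Z)\,dZ$ is continuous on $\{T\ge0\}$ and independent of $\kappa$. We set $\gamma:=2c\alpha/(dq)$ and
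\begin{align}
\Lambda&:=(1-\beta)\pi\gamma\int h^2\mu_b\,dX-\int\Xi(X,0)\,h(X)\,dX,\label{Lambda}\\
A_\kappa&:=(\GG^\infty_\emptyset)^2-2dq\kappa\Big[L^2+\Big(1+2\log\frac2b\Big)L\Big].\notag
\end{align}

\begin{proposition}\label{certificate}
There is a function $V=V_\kappa$ on $\Omega$ such that $V\ge\frac14LG-C$ in $\Omega$, $V=2L\Psi-\Xi+o(1)$ uniformly for bounded $R$, and
\begin{equation}\label{average}
\oF_D=A_\kappa+2dq\int_DV+\int E_z\,\mu_a\,dZ+o(\kappa)
\end{equation}
uniformly over all measurable $D$ with $|D|=\kappa$. In particular,
\begin{equation}\label{coercive}
\oF_D\ge A_\kappa+\frac{dq}2\,L\int_DG+3\int\|r_z\|^2\mu_a\,dZ-C\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
V:=L^2+2L\log\frac2b-\int\bB(w_z-\phi)\cdot\bB(w_z-2\phi)\,\mu_a(Z)\,dZ .
\]
By \eqref{F0} and \eqref{phi}, $\oF_\emptyset-3\|\phi\|^2=(\GG^\infty_\emptyset)^2-2dq\kappa L+o(\kappa)$. Averaging \eqref{master} then gives \eqref{average}. Since $2k_1*\mu_a+3p_1=2k_1*\mu_b$, the expansion of $V$ follows from \eqref{integrand} and \eqref{Psi}.

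For $R\ge2b$ and $|Z|\le a$ we have $\bB w_z=(L-\log R)\be_1+O(1)$ and $0\le\log R\le L+C$. Hence
\[
V\ge(2L-\log R)\log R-CL\ge(L-C)\log R-CL .
\]
This is at least $\frac14LG$ when $R$ exceeds a fixed $R_0$ and $\kappa$ is small. For $R\le R_0$ we use the expansion of $V$ and $2\Psi\ge G$. Finally, \eqref{coercive} follows from \eqref{average} and \eqref{E}.
\end{proof}

Inequality \eqref{coercive} is the lower bound of Theorem~\ref{value} up to $O(\kappa)$. To reach $o(\kappa)$ we must show that $K\phi$ is negligible for good designs. For a vector field $\mathbf f$ on $D$, put
\[
[\mathbf f]_D:=\sup_{\|v\|\le1}\Big|\int_D\mathbf f\cdot\bB v\Big|\le q^{-1/2}\|\mathbf f\|_{L^2(D)},
\]
so that $\|Ku\|=dq\,[\bB u]_D$. In the rest of this section, $D=D_\kappa$ has area $\kappa$ and $\kappa\to0$ along a sequence. We denote by $m_\kappa$ the image of the probability measure $\kappa^{-1}\chi_D\,dxdy$ under $(x,y)\mapsto(X,T)$. Convergence of measures is understood against bounded continuous functions.

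The next lemma is an elementary case of the localization principle of Tartar \cite{Ta}.

\begin{lemma}\label{thin}
Assume that $[\be_1]_D=o(\sqrt\kappa)$. Then $[f(X,T)\be_j]_D=o(\sqrt\kappa)$ for $j\in\{1,3\}$ and every $f\in C_c(\R^2)$. If, in addition, $m_\kappa\to h(X)dX\otimes\delta_{T=0}$, then $\|K\phi\|=o(\sqrt\kappa)$.
\end{lemma}

\begin{proof}
By uniform approximation we may take $f$ smooth. We treat $D^+:=D\cap\{y>0\}$, the other half being analogous. Let $g_\kappa$ be $\e\kappa^{-1/2}$ times the characteristic function of the image of $D^+$ in the $(X,T)$-plane. Then $\|g_\kappa\|_{L^2}\le1$ and $\|g_\kappa\|_{L^1}\le\sqrt\kappa/\e\to0$, so that $g_\kappa\rightharpoonup0$ in $L^2(\R^2)$. The rescaling $\tilde v(X,T)=v(x,y)/\e$ preserves the $L^2$ norm of the Hessian, and
\[
\kappa^{-1/2}\int_{D^+}f\,v_{xx}=\int g_\kappa f\,\tilde v_{XX},\qquad
\kappa^{-1/2}\int_{D^+}f\,v_{xy}=-\int g_\kappa f\,\tilde v_{XT}.
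\]
Apply the assumption to $\tilde v=f\xi$ with $\xi\in H^2(\R^2)$, setting $v=0$ for $y\le0$. We find that $f\,\partial_{XX}g_\kappa\to0$ in $H^{-2}(\R^2)$. By compactness, $f_Xg_\kappa$ and $f_{XX}g_\kappa$ tend to $0$ in $H^{-1}(\R^2)$. Thus $\partial_{XX}(fg_\kappa)\to0$ in $H^{-2}(\R^2)$. The Cauchy--Schwarz inequality in Fourier variables then gives
\[
\|\partial_{XT}(fg_\kappa)\|_{H^{-2}}^2\le\|\partial_{XX}(fg_\kappa)\|_{H^{-2}}\,\|fg_\kappa\|_{L^2}\to0 .
\]
Now let $\|v\|\le1$, and fix a half-disk containing $\operatorname{supp}f\cap\{T>0\}$. After subtracting an affine function, $\tilde v$ extends from this half-disk to a function whose $H^2(\R^2)$ norm is at most $C$. This proves the first claim.

For the second, let $f$ be a cutoff equal to $1$ near $[-b,b]\times\{0\}$. By \eqref{phi} and the convergence of $m_\kappa$, the field $\bB\phi+f\,(p_1\be_1+p_3\be_3)$ has $L^2(D)$ norm $o(\sqrt\kappa)$. The first claim applies to $fp_1\be_1$ and $fp_3\be_3$.
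\end{proof}

\begin{lemma}\label{concentration}
If $\oF_D\le A_\kappa+o(\kappa L)$, then $m_\kappa\to h(X)dX\otimes\delta_{T=0}$ and $\|K\phi\|=o(\sqrt\kappa)$.
\end{lemma}

\begin{proof}
By \eqref{coercive}, $\int G\,dm_\kappa\to0$ and $\int\|r_z\|^2\mu_a=o(\e^2)$. In particular the $m_\kappa$ are tight, and any limit point $m$ is a probability measure on $[-b,b]\times\{0\}$.

Averaging \eqref{res} and using $\|K\phi\|\le C\sqrt\kappa=o(\e)$, we get $\|Kw[\mu_a]-\phi\|=o(\e)$. By \eqref{super}, $|\bB w[\mu_a]-L\be_1|\le C(1+G)$. Since $G\le CL$ in $\Omega$, we have $\int_D(1+G)^2=o(\kappa L)=o(\e^2)$. Therefore
\begin{equation}\label{test}
\sup_{\|v\|\le1}\Big|dqL\int_DB_1v-(\phi,v)\Big|=o(\e).
\end{equation}
Take $v=w[\zeta'']$ with $\zeta\in C_c^\infty(\R)$, so that $\|v\|=O(\e)$ by \eqref{product}. Divide by $dq\kappa L=4c\alpha\e^2$ and pass to the limit by means of \eqref{super} and \eqref{product}. The result is $\int\zeta''U^m=\int\zeta''U^h$, where $U^m$ is the logarithmic potential of $m$.

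Thus $U^m-U^h$ is affine. It tends to $0$ at infinity, so it vanishes. Its expansion in powers of $1/X$ shows that $m$ and $h\,dX$ have the same moments, whence $m=h\,dX$. Finally, \eqref{test} gives $[\be_1]_D=O(\e/L)=o(\sqrt\kappa)$, and Lemma~\ref{thin} applies.
\end{proof}

To see the thickness of the reinforcement we introduce the stretched depth
\[
S:=\frac{2\e}\kappa\,(\ell-|y|).
\]
Then $T=\gamma S/L$, and $dxdy=\frac\kappa2\,dXdS$ on each half of $\Omega$. The set $D^*_\kappa$ becomes $\{0<S<h(X)\}$.

\begin{proposition}\label{sharp}
We have $\liminf\,(\oF_D-A_\kappa)/(2dq\kappa)\ge\Lambda$. If this quotient tends to $\Lambda$, then $|D\triangle D^*_\kappa|=o(\kappa)$.
\end{proposition}

\begin{proof}
We may pass to subsequences and assume that $\oF_D\le A_\kappa+C\kappa$. Lemma~\ref{concentration} and \eqref{E} give $E_z\ge-o(\kappa)$. Let $Q:=[-2b,2b]\times[0,1]$. Since $m_\kappa(Q)\to1$ and $V\ge-C$, Proposition~\ref{certificate} and \eqref{Psi} yield
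\begin{equation}\label{depth}
\frac{\oF_D-A_\kappa}{2dq\kappa}\ge2(1-\beta)\int_QLG\,dm_\kappa-\int\Xi(X,0)\,h\,dX+o(1).
\end{equation}
In the variables $(X,S)$, the measure $m_\kappa$ has the density
\[
\theta_\kappa:=\tfrac12\big(\chi_D(x,y)+\chi_D(x,-y)\big)\in[0,1].
\]
By \eqref{coercive}, $\int LG\,dm_\kappa\le C$. As $\sinh G\ge\gamma S/(bL)$, it follows that $\limsup m_\kappa(\{S>S_0\})\le C/S_0$ for every $S_0>0$. Hence no mass escapes, and along a subsequence $\theta_\kappa$ converges weakly* in $L^\infty$ to some $\theta$ with
\[
0\le\theta\le1,\qquad\int_0^\infty\theta(X,S)\,dS=h(X)\quad\text{for a.e. }X.
\]
Using \eqref{slope} on compact subsets of $\{|X|<b\}$, and $G\ge0$ elsewhere, we obtain
\begin{align*}
\liminf\int_QLG\,dm_\kappa&\ge\pi\gamma\iint\mu_b\,S\,\theta\,dXdS\\
&=\frac{\pi\gamma}2\int h^2\mu_b\,dX+\pi\gamma\iint\mu_b\,|S-h|\,\big|\theta-\chi_{\{S<h\}}\big|\,dXdS .
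\end{align*}
Together with \eqref{depth}, this proves the first claim. If the quotient tends to $\Lambda$, then $\theta=\chi_{\{S<h\}}$, and so $\kappa^{-1}|D\cap D^*_\kappa|=\iint_{\{S<h\}}\theta_\kappa\to1$. Both sets have area $\kappa$, and the second claim follows.
\end{proof}

\section{Proofs of Theorems \ref{value} and \ref{shape}}\label{s7}

For the upper bound we perturb the lenses slightly, in order to make $F_D$ almost constant for $|Z|\le a$. Let $\mathcal E$ be the space of even functions $\eta\in C_c^\infty(]-a,a[)$ with $\int\eta=0$.

\begin{lemma}\label{dense}
Every even continuous function on $[-a,a]$ is a uniform limit of functions $U^\eta+\text{constant}$ with $\eta\in\mathcal E$.
\end{lemma}

\begin{proof}
Let $P_n(X):=\cos(n\arccos(X/a))$. The expansion
\[
\log|\cos s-\cos t|=-\log2-2\sum_{n\ge1}\frac{\cos(ns)\cos(nt)}n
\]
shows that $U^{P_n\mu_a}=-P_n/n$ on $[-a,a]$ for $n\ge1$. For even $n\ge2$, the function $P_n\mu_a$ lies in the $L^{3/2}$ closure of $\mathcal E$. The map $f\mapsto U^f$ is bounded from $L^{3/2}(]-a,a[)$ to $C^0([-a,a])$, and the Weierstrass theorem completes the proof.
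\end{proof}

For $\eta\in\mathcal E$ and small $\kappa$, the function $h_\eta:=h+\eta/L$ is positive on $]-b,b[$. The set
\[
D^\eta_\kappa:=\{(x,y)\in\Omega:\ S<h_\eta(X)\}
\]
has area $\kappa$, and $D^0_\kappa=D^*_\kappa$.

\begin{proposition}\label{lens}
There is an even continuous function $\Theta$, independent of $\eta$ and $\kappa$, with the following property. Let $\eta$ range over a bounded subset of a finite-dimensional subspace of $\mathcal E$, and let $D=D^\eta_\kappa$. Then, for some $R_1>a$ and uniformly in $\eta$ as $\kappa\to0$:
\begin{enumerate}
\item[(i)] $\oF_D=A_\kappa+2dq\kappa(\Lambda+o(1))$;
\item[(ii)] there are numbers $C^\eta_\kappa$ such that, uniformly for $|Z|\le R_1$,
\[
F_D(z)=C^\eta_\kappa+dq\kappa\big[L\,W(Z)+4U^\eta(Z)+\Theta(Z)+o(1)\big];
\]
\item[(iii)] $F_D(z)\le A_\kappa-\e^2$ for $|Z|\ge R_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the remainder.} Let $\omega(x):=\frac\kappa{2\e}h_\eta(X)$ be the thickness of the lenses. For smooth $v$,
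\[
\int_{D^+}v_{xx}=-\int\omega'(x)\,v_x(x,\ell-\omega(x))\,dx=\int\omega''(x)\,v(x,\ell)\,dx+\int_{D^+}\omega'\,v_{xy}.
\]
We combine this with the corresponding identity for the lower lens and use \eqref{scale}. By density, for all $v\in H^2_*$,
\begin{equation}\label{parts}
dqL\int_DB_1v-(\phi,v)=-\frac{2\alpha}L\,(w[\eta''],v)-2\alpha\int_Dh_\eta'(X)\,v_{xy}.
\end{equation}
Here $\|w[\eta'']\|/L=O(\e/L)=o(\sqrt\kappa)$. It follows that $[\be_1]_D=O(\e/L)$. Clearly $m_\kappa\to h\,dX\otimes\delta_{T=0}$, so Lemma~\ref{thin} gives $\|K\phi\|=o(\sqrt\kappa)$. Since $h'$ is continuous, the same lemma shows that the right-hand side of \eqref{parts} is $o(\sqrt\kappa)\|v\|$. Thus, for all $z$,
\begin{equation}\label{Kw}
\|Kw_z-\phi\|\le dq\,[\bB w_z-L\be_1]_D+o(\sqrt\kappa).
\end{equation}

Let $Z$ stay in a compact interval. On $D$ we have $T=O(1/L)$, so Lemma~\ref{kernel} gives
\[
\|\bB w_z-L\be_1-\bk(X-Z,0)\|_{L^2(D)}=o(\sqrt\kappa).
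\]
The fields $\bk(\cdot-Z,0)$ have zero second component and form a compact subset of $L^2(]-b,b[)$. They can therefore be approximated, to any accuracy, by finitely many continuous fields with zero second component. Moreover $\|\mathbf f(X)\|_{L^2(D)}\le C\sqrt\kappa\,\|\mathbf f\|_{L^2(]-b,b[)}$. By Lemma~\ref{thin}, the right-hand side of \eqref{Kw} is $o(\sqrt\kappa)$. From \eqref{res} we conclude that $\|r_z\|=o(\sqrt\kappa)$ and $E_z=o(\kappa)$, uniformly for bounded $Z$.

\emph{Step 2: proof of} (i). By \eqref{Psi}, \eqref{slope} and dominated convergence,
\[
\frac1\kappa\int_DV=\iint_{\{0<S<h_\eta\}}(2L\Psi-\Xi)\Big(X,\frac{\gamma S}L\Big)\,dXdS+o(1)\to\Lambda .
\]
Now use \eqref{average} and Step 1.

\emph{Step 3: proof of} (ii) \emph{for any fixed $R_1$.} Insert \eqref{F0} and \eqref{integrand} into \eqref{master}, and collect in a constant the terms which do not depend on $Z$. Up to $o(\kappa)$, what remains is
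\[
-dq\kappa\Big[LZ^2+\iint_{\{0<S<h_\eta\}}\big(4L\,k_1(X-Z,T)+2\,\Xi_Z\big)\,dXdS\Big].
\]
The integral of $\Xi_Z$ converges uniformly to the continuous function $\int\Xi_Z(X,0)h\,dX$. Next,
\[
k_1(s,T)=-\log|s|+J(s/T),\qquad J(u):=\frac\beta{1+u^2}-\frac12\log(1+u^{-2}),
\]
and $J\in L^1(\R)$. With the substitution $X=Z+u\gamma S/L$ in the term containing $J$,
\[
L\iint_{\{0<S<h_\eta\}}k_1=-LU^h(Z)-U^\eta(Z)+\gamma\iint S\,J(u)\,\chi_{\{0<S<h_\eta(Z+u\gamma S/L)\}}\,du\,dS .
\]
The last term tends to $\frac\gamma2h(Z)^2\int J$. The convergence is uniform, since dominated convergence applies along any convergent sequence of parameters $(Z,\eta)$. This proves (ii) with
\[
\Theta(Z):=-2\gamma\,h(Z)^2\int J-2\int\Xi_Z(X,0)\,h(X)\,dX .
\]
The function $\Theta$ is even because $F_D$, $W$ and $U^\eta$ are even in $Z$.

\emph{Step 4: proof of} (iii). Since $K\ge0$, the spectral theorem gives
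\begin{equation}\label{spectral}
(I+K)^{-2}\le I,\qquad I-2K\le(I+K)^{-2}\le I-2K+3K^2 .
\end{equation}
If $|Z|\ge L$, then $F_D(z)\le(\GG^\infty_\emptyset)^2-c_0\e^2L^2$ by \eqref{F0}. This suffices, since $\e^2L^2$ has order $\kappa L^3$.

If $2b\le|Z|\le L$, then $|\bB w_z-L\be_1|\le C\log|Z|$ on $D$. Hence $(Kw_z,w_z)\ge dq\kappa L^2-C\e^2\log|Z|$, and $\|Kw_z\|\le C\e$ by \eqref{Kw}. From \eqref{spectral} and \eqref{F0} we obtain
\[
F_D(z)\le A_\kappa-\e^2\big(c_0Z^2-C\log|Z|\big).
\]
It remains to choose $R_1$ large.
\end{proof}

Since $W<0$ outside $[-a,a]$ and $L\to\infty$, statement (ii) implies
\begin{equation}\label{outside}
\max_{a\le|Z|\le R_1}F_D\le C^\eta_\kappa+dq\kappa\big[4U^\eta(a)+\Theta(a)+o(1)\big].
\end{equation}

\begin{proof}[Proof of Theorems \ref{value} and \ref{shape}]
Fix $\eta\in\mathcal E$. By \eqref{dual}, Proposition~\ref{lens} and \eqref{outside},
\begin{equation}\label{upper}
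(\GG^\infty_{D^\eta_\kappa})^2\le A_\kappa+dq\kappa\Big[2\Lambda+\operatorname*{osc}_{[-a,a]}(4U^\eta+\Theta)+o(1)\Big].
\end{equation}
By Lemma~\ref{dense}, the oscillation can be made arbitrarily small. Thus $\GG^\infty(\kappa)^2\le A_\kappa+2dq\kappa(\Lambda+o(1))$. Proposition~\ref{sharp}, applied to almost minimizing sets, gives the opposite inequality. This is the expansion in Theorem~\ref{value}, and the limit stated there follows from $L\sim\frac12|\log\kappa|$.

The choice $\eta=0$ in \eqref{upper} proves the first assertion of Theorem~\ref{shape}. If $\GG^\infty_{D_\kappa}=\GG^\infty(\kappa)+o(\kappa)$, then $\oF_{D_\kappa}\le A_\kappa+2dq\kappa(\Lambda+o(1))$, and Proposition~\ref{sharp} gives the second one.
\end{proof}

\section{Proofs of Theorems \ref{classes} and \ref{many}}\label{s8}

\begin{proof}[Proof of Theorem \ref{classes}]
(i) By Lemma~\ref{kernel}, $|\bB w_{\pi/2}|^2\le C(1+\log^2r)$, where $r$ is the distance from the two points $(\pi/2,\pm\ell)$. The integrals of this function along horizontal and vertical segments of $\Omega$ are uniformly bounded. The horizontal arms of a cross $D$ cover a total width at most $|D|/\pi$, and the vertical ones at most $|D|/(2\ell)$. Hence $(Kw_{\pi/2},w_{\pi/2})\le C|D|$. By \eqref{spectral}, $F_D(\pi/2)\ge(\GG^\infty_\emptyset)^2-C|D|$, and \eqref{dual} gives the claim.

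(ii) If the claim fails, there are unions $D_\kappa$ of $n$ rectangles, with $\kappa\to0$ along a sequence, such that $\oF_{D_\kappa}\le A_\kappa+o(\kappa L)$. By Lemma~\ref{concentration}, the $X$-marginals of $m_\kappa$ converge to $h\,dX$.

The densities of these marginals are piecewise affine. Their breakpoints are abscissas of vertices or of crossings of sides, so their number is bounded in terms of $n$. Along a subsequence the breakpoints converge in $[-\infty,\infty]$. The densities are then eventually affine on a fixed subinterval of $]-a,a[$, and so is $h$. This contradicts the inequality $3\alpha h''=\mu_b-\mu_a<0$ on $]-a,a[$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Choose disjoint nondegenerate closed intervals $I_0,\dots,I_n$ in $]0,a[$. Let $\psi_j\ge0$ be even continuous functions, supported in $I_j\cup(-I_j)$, with $\max\psi_j=1$. By Lemma~\ref{dense} there are $\eta_0,\dots,\eta_n\in\mathcal E$ such that, up to additive constants, $4U^{\eta_0}+\Theta$ approximates $3\delta\sum_{j=0}^n\psi_j$ and $4U^{\eta_j}$ approximates $\delta\psi_j$ for $j\ge1$. We require the sum of the uniform errors on $[-a,a]$ to be at most $\delta/4$.

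For $t\in[-1,1]^n$, let $\eta(t):=\eta_0+\sum_{j\ge1}t_j\eta_j$ and $D(t):=D_\kappa^{\eta(t)}$, and put $t_0:=0$. By Proposition~\ref{lens} and \eqref{outside}, for small $\kappa$ there are numbers $C(t)$ such that $\Phi_t:=(F_{D(t)}-C(t))/(dq\kappa\delta)$ satisfies
\begin{equation}\label{bumps}
\Big|\Phi_t-\sum_{j=0}^n(3+t_j)\psi_j\Big|\le\frac13\quad\text{for }|Z|\le a,\qquad
\Phi_t\le\frac13\quad\text{for }|Z|\ge a .
\end{equation}

Fix such a $\kappa$. If $u_z$ and $u_z'$ correspond to two sets $D$ and $D'$, subtraction of their equations gives
\[
\|u_z'-u_z\|\le d\,(u_z,u_z)^{1/2}_{D\triangle D'} .
\]
Thus $(D,z)\mapsto F_D(z)$ is jointly continuous, the distance between sets being $|D\triangle D'|$. Replace $h_{\eta(t)}$ by its averages on a fine uniform partition of $[-b,b]$. We obtain finite unions $\widehat D(t)$ of open rectangles, which have area $\kappa$, have both symmetries and depend continuously on $t$. By compactness of the cube, the partition can be chosen so fine that the corresponding functions satisfy $|\widehat\Phi_t-\Phi_t|\le1/12$ for all $t$ and $z$. Then \eqref{bumps} holds for $\widehat\Phi_t$ with $5/12$ in place of $1/3$.

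Let $M_j(t):=\max_{Z\in I_j}\widehat\Phi_t$. The differences $M_j-M_0$ do not involve $C(t)$ and are continuous in $t$. They satisfy $|M_j-M_0-t_j|\le5/6$, so $M_j-M_0$ has the sign of $t_j$ on the faces $t_j=\pm1$. The Poincar\'e--Miranda theorem gives a point $t$ at which $M_0=M_1=\dots=M_n$. This common value exceeds $2$, whereas $\widehat\Phi_t\le5/12$ outside the intervals $\pm I_j$. By symmetry, each $I_j$ therefore contains a global maximum point of $F_D$, where $D:=\widehat D(t)$. As observed in Section~\ref{s2}, these points give linearly independent odd worst forces.

Finally, \eqref{bumps}, Proposition~\ref{lens}(i) and Theorem~\ref{value} yield $(\GG^\infty_D)^2\le\GG^\infty(\kappa)^2+6dq\,\delta\kappa$ for small $\kappa$. Since $\delta$ is arbitrary, the bounds in \eqref{dual} complete the proof.
\end{proof}

\section{Conclusions and Open Problems}\label{s9}

For a plate stiffened on a small area and loaded in $H^{-2}_*$, we have determined both the least worst gap and the optimal reinforcement up to $o(\kappa)$. The lower bound comes from distributing the point where the gap is measured according to an arcsine law. The best designs make the worst response almost constant on the support of this law, which explains why they can have so many worst forces.

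Our estimates are not uniform in $\ell$ and $d$. In particular, they describe lenses which are much shorter than the width of the plate, and it would be useful to follow the optimal shape beyond this range. We also do not know whether $\GG^\infty(\kappa)$ is attained for a fixed small $\kappa$, since Theorem~\ref{shape} leaves room for fine structure on an area $o(\kappa)$. Finally, one may ask for the decay rate of the best constants $c_n$ in Theorem~\ref{classes}, and whether $F_D$ can attain its maximum on a whole interval for some reinforcement $D$.

\end{document}
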